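\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newenvironment{proofclaim}{\noindent{\em Proof:}\/}{\medskip}
\def\Ag{\mathbf{Ag}}
\def\IPL{\mathbf{IPL}}
\def\LL{\mathbf{L}}
\def\LD{\mathbf{L}_{\mathbf{par}}^{\mathbf{D}}}
\def\J{\mathbf{J}}
\def\G{\mathbf{G}}
\def\Z{\mathbb{Z}}
\def\Log{\mathtt{Log}}
\def\CC{\mathcal{C}}
\newcommand{\Ax}[1]{(\mathbf{A}#1)}
\newcommand{\F}[1]{(\mathbf{F}#1)}
\newcommand{\dia}[1]{\langle#1\rangle}
\begin{document}
\title{Introspection and distributed knowledge over intermediate logics of finite depth:\\
a decidability dichotomy for three or more agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the introspective extension of Balbiani's intuitionistic logic of distributed knowledge over a propositional base of finite depth.
With at least three agents, it is decidable if and only if the base is a finite-valued G\"odel logic.
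In particular, a finitely axiomatized version of $\mathbf{S5}$ with distributed knowledge over a five-valued base is undecidable.
With at least three agents and no bound on depth, validity on the same introspective frames is undecidable when diamonds are given Wijesekera's truth condition.
\end{abstract}

\section{Introduction}
In his intuitionistic study of distributed knowledge, Balbiani~\cite{Balbiani} equips every group of agents with a box and with a diamond in the style of P\v{r}enosil~\cite{Prenosil}.
He shows that interpreting knowledge by partitions does not make it introspective.
He therefore proposes to add the introspection axioms to the logic $\LD$ of partitions, and conjectures that the resulting version of $\mathbf{S5}$ is determined by the condition
$$R\circ{\leq}\circ R\ \subseteq\ {\leq}\circ R\circ{\leq}.$$
This is weaker than the forward confluence required by Fischer Servi~\cite{FischerServi}.
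It is also of a different nature: it may be fulfilled by moving up from one end of a path, or by moving down from the other end.

\medskip\noindent
Classically, $\mathbf{S5}$ with distributed knowledge is decidable~\cite{BaltagSmets,FHMV}.
Decidability comes first among the problems listed in~\cite{Balbiani}, where it is raised for the logics without introspection.
In this article, we ask what introspection costs once the propositional base is no longer classical.
For an intermediate logic $\J$, let $\LL(\J)$ be the introspective extension of $\LD$ over $\J$.
We answer the question for all $\J$ of finite depth.
These bases include all finite-valued intermediate logics.
Over each of them, finitely many atoms yield only finitely many nonequivalent propositional formulas, so one would expect a filtration to work.
Without introspection it does (Proposition~\ref{p:without}).

\medskip\noindent
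Our main result (Proposition~\ref{p:main}) is that, {\em for at least three agents and $\J$ of finite depth, $\LL(\J)$ is decidable if and only if $\J$ contains $(p\to q)\vee(q\to p)$.}
The same condition characterizes completeness with respect to finite introspective frames.
Undecidability holds already for formulas without diamonds, and already over the logic of a five-element Heyting algebra.
The proof has a consequence for the full intuitionistic base as well: with at least three agents, validity on the class of frames proposed by Balbiani is undecidable if the diamond is that of Wijesekera~\cite{Wijesekera} (Proposition~\ref{p:wijesekera}).
On the way, we verify the completeness conjectures of~\cite{Balbiani} for the introspective extensions of $\LD$.\footnote{Earlier intuitionistic logics of group knowledge are mostly diamond-free and decidable; see Murai and Sano~\cite{MuraiSano} for distributed knowledge and Zenger~\cite{Zenger} for common knowledge.
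The closest negative result known to us is the undecidability of two-variable intuitionistic predicate logic, proved by a tiling reduction in~\cite{KKZ}.
There, the two quantifiers commute.
Here, the only interaction between the modalities is that larger groups know more.}

\section{Syntax}
\paragraph{Formulas}
Fix a finite nonempty set $\Ag$ of {\em agents.}
Its nonempty subsets $\alpha,\beta,\ldots$ are the {\em groups.}
Formulas are built from countably many atoms with $\top$, $\bot$, $\wedge$, $\vee$, $\to$ and the unary operators $[\alpha]$ and $\dia{\alpha}$.
The connectives $\neg$ and $\leftrightarrow$ are the usual abbreviations.
A {\em box formula}\/ is a formula without diamonds.

\paragraph{Bases}
A {\em base}\/ is an intermediate logic, intuitionistic logic $\IPL$ and classical logic included.
Using atoms $r_1,r_2,\ldots$, put
$$\delta_0=\bot,\qquad \delta_j=r_j\vee(r_j\to\delta_{j-1}).$$
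A base has {\em finite depth}\/ if it contains some $\delta_n$.
It is {\em linear}\/ if it contains $(p\to q)\vee(q\to p)$, and {\em branching}\/ otherwise.
We use two known facts.
\begin{itemize}
\item If $\J$ has finite depth then every finitely generated Heyting algebra validating $\J$ is finite~\cite[Chapter~12]{CZ}.
In particular, $\J$ is the logic of the finite posets that validate it.
\item The linear bases of finite depth are the G\"odel logics $\G_n$, $n\geq1$, axiomatized by $(p\to q)\vee(q\to p)$ and $\delta_n$~\cite{DunnMeyer}.
Thus $\G_1$ is classical logic and $\G_2$ is the logic of here-and-there.
\end{itemize}

\section{Relational semantics}
\paragraph{Preorders}
If $s\leq t$ in a preorder, $t$ is a {\em successor}\/ of $s$ and $s$ is a {\em predecessor}\/ of $t$.
We write $s<t$ if moreover $t\not\leq s$.
The {\em depth}\/ of $s$ is the supremum of the numbers $j$ for which there is a chain $s=s_1<\cdots<s_j$.
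A state refuting $\delta_j$ has depth at least $j+1$.
Conversely, if each $r_i$ is true exactly at the states of depth at most $i$, then the states of depth $j+1$ refute $\delta_j$.

\paragraph{Introspective frames}
An equivalence relation $R$ on a preorder is {\em introspective}\/ if $R\circ{\leq}\circ R\subseteq{\leq}\circ R\circ{\leq}$.
Equivalently, $Q={\leq}\circ R\circ{\leq}$ is a preorder.
A {\em frame}\/ $(W,\leq,R)$ consists of a nonempty preorder and a binary relation $R(\alpha)$ for each group.
It is {\em prestandard}\/ if $\alpha\subseteq\beta$ implies $R(\beta)\subseteq R(\alpha)$, and {\em standard}\/ if $R(\alpha)=\bigcap_{a\in\alpha}R(\{a\})$ for all $\alpha$.
It is {\em introspective}\/ if it is prestandard and each $R(\alpha)$ is an introspective equivalence relation.
We then put $Q(\alpha)={\leq}\circ R(\alpha)\circ{\leq}$.
Let $\CC(\J)$ be the class of standard introspective frames whose preorder validates $\J$.\footnote{The conclusion of~\cite{Balbiani} states four conditions on partitions, two for positive and two for negative introspection.
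Since $R(\alpha)$ is symmetric, each is equivalent to ours.
Both classes of standard partitions proposed there are therefore equal to $\CC(\IPL)$.}

\paragraph{Truth and validity}
Atoms denote upward closed sets and the propositional connectives have their Kripke semantics.
Following~\cite{Balbiani},
\begin{itemize}
\item $s\models[\alpha]A$ when $A$ is true at every $t$ with $s\mathrel{({\leq}\circ R(\alpha))}t$,
\item $s\models\dia{\alpha}A$ when $A$ is true at some $t$ with $s\mathrel{({\geq}\circ R(\alpha))}t$.
\end{itemize}
Truth is inherited by successors.
Hence, in an introspective frame, $[\alpha]A$ says that $A$ holds at all $Q(\alpha)$-successors, and $\dia{\alpha}A$ says that $A$ holds at some $Q(\alpha)$-predecessor.
We write $\Log(\CC)$ for the set of formulas valid on a class $\CC$.

The next construction is a variant of the one in~\cite[Propositions~8 and~13]{Balbiani}.
\begin{proposition}\label{p:standard}
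If $A$ is refuted in an introspective frame whose preorder validates $\J$, then $A$ is refuted in a member of $\CC(\J)$.
The latter can be taken finite if the former is.
\end{proposition}
\begin{proof}
Let $(W,\leq,R)$ be the given frame.
Let $W'$ consist of the pairs $(s,g)$ where $s\in W$, where $g$ assigns a subset $g(\gamma,a)$ of $W$ to each group $\gamma$ and each $a\in\gamma$, and where for every $\gamma$ the symmetric difference of the family $(g(\gamma,a))_{a\in\gamma}$ is the $R(\gamma)$-class of $s$.
Every $s$ occurs in such a pair.
Put $(s,g)\leq'(t,g')$ if $s\leq t$.
Put $(s,g)R'(\alpha)(t,g')$ if $g(\gamma,a)=g'(\gamma,a)$ whenever $a\in\alpha\cap\gamma$.
This frame is standard and its relations are equivalences.

Taking $\gamma=\alpha$, we see that $(s,g)R'(\alpha)(t,g')$ implies $sR(\alpha)t$.
Conversely, let $sR(\alpha)t$ and $(s,g)\in W'$.
For $\gamma\subseteq\alpha$, the states $s,t$ have the same $R(\gamma)$-class.
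For every other $\gamma$, we may adjust $g(\gamma,a)$ at one agent $a\in\gamma\setminus\alpha$.
This gives $(t,g')\in W'$ with $(s,g)R'(\alpha)(t,g')$.
Since $\leq'$ ignores second components, the new frame is introspective.
By induction on formulas, the projection preserves truth under the lifted valuation.
\qed
\end{proof}

\section{Axiomatization and canonical model construction}
\paragraph{Logics}
The logic $\LD$ of~\cite{Balbiani} extends $\IPL$ with the following axioms, whose numbering we keep:
$$\begin{array}{ll@{\qquad}ll}
\Ax{1}&[\alpha]p\wedge[\alpha]q\to[\alpha](p\wedge q)&\Ax{2}&\dia{\alpha}(p\vee q)\to\dia{\alpha}p\vee\dia{\alpha}q\\
\Ax{3}&[\alpha]\top&\Ax{4}&\neg\dia{\alpha}\bot\\
\Ax{5}&\multicolumn{3}{l}{[\alpha](p\vee q)\to((\dia{\alpha}p\to[\alpha]q)\to[\alpha]q)}\\
\Ax{8}&[\alpha]p\to p&\Ax{9}&p\to\dia{\alpha}p\\
\Ax{10}&p\to[\alpha]\dia{\alpha}p&\Ax{11}&\dia{\alpha}[\alpha]p\to p\\
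\Ax{12}&[\alpha]p\vee[\beta]p\to[\alpha\cup\beta]p&\Ax{13}&\dia{\alpha\cup\beta}p\to\dia{\alpha}p\wedge\dia{\beta}p.
\end{array}$$
Its rules are modus ponens, substitution, monotonicity of $[\alpha]$ and $\dia{\alpha}$, and the rule leading from $\dia{\alpha}A\to B\vee[\alpha](A\to C)$ to $\dia{\alpha}A\to B\vee\dia{\alpha}C$.
Adding the formulas of $\J$ as axioms gives $\LD\oplus\J$.
Adding further
$$\Ax{14}\ \ [\alpha]p\to[\alpha][\alpha]p,\qquad\Ax{15}\ \ \dia{\alpha}\dia{\alpha}p\to\dia{\alpha}p$$
gives $\LL(\J)$.\footnote{By $\Ax{10}$ and $\Ax{11}$, $\dia{\alpha}$ is left adjoint to $[\alpha]$.
So the negative introspection axioms $\dia{\alpha}p\to[\alpha]\dia{\alpha}p$ and $\dia{\alpha}[\alpha]p\to[\alpha]p$ yield the same logic.}
The axioms of $\LD$ are valid on prestandard frames with reflexive and symmetric relations, and its rules preserve validity~\cite[Propositions~2, 3, 6 and~7]{Balbiani}.
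Since $Q(\alpha)$ is transitive, $\LL(\J)$ is sound for the introspective frames whose preorder validates $\J$.

\paragraph{Canonical model}
The canonical model of any of these logics consists of its prime theories, ordered by inclusion.
Write $[\alpha]\Gamma=\{A:[\alpha]A\in\Gamma\}$ and $\dia{\alpha}\Delta=\{\dia{\alpha}A:A\in\Delta\}$.
Then $\Gamma R(\alpha)\Delta$ means that $[\alpha]\Gamma\subseteq\Delta$ and $\dia{\alpha}\Delta\subseteq\Gamma$.
By~\cite[Propositions~23, 25 and~26]{Balbiani}, the canonical frame is prestandard, a formula is true at $\Gamma$ exactly when it belongs to $\Gamma$, and every nontheorem is refuted.

\begin{proposition}\label{p:canonical}
For every base $\J$, the canonical frame of $\LL(\J)$ is introspective and satisfies $R(\alpha)=Q(\alpha)\cap Q(\alpha)^{-1}$.
\end{proposition}
\begin{proof}
Write $\Gamma\sqsubseteq\Delta$ for $[\alpha]\Gamma\subseteq\Delta$.
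By $\Ax{8}$ and $\Ax{14}$, this is a preorder containing inclusion.
By $\Ax{10}$ and $\Ax{11}$, $\dia{\alpha}\Delta\subseteq\Gamma$ is equivalent to $\Delta\sqsubseteq\Gamma$.
Thus $R(\alpha)$ is the equivalence associated with $\sqsubseteq$, and it remains to show that ${\sqsubseteq}$ is contained in ${\leq}\circ R(\alpha)\circ{\leq}$.
We adapt the existence lemma for boxes of~\cite{BalbianiGencer}.

Let $\Gamma\sqsubseteq\Delta$.
Choose a theory $\Gamma'\supseteq\Gamma$ maximal with $[\alpha]\Gamma'\subseteq\Delta$.
For each $C\notin\Gamma'$, there is then $B\notin\Delta$ with $C\to[\alpha]B\in\Gamma'$.
The complement of $\Delta$ contains $\bot$ and is closed under disjunction, so $\Gamma'$ is prime.
Let
$$I=\{A\vee B:\ \dia{\alpha}A\notin\Gamma',\ B\notin\Delta\}.$$
By $\Ax{2}$, $I$ is closed under disjunction up to equivalence.
Suppose that such a formula $A\vee B$ lies in $[\alpha]\Gamma'$.
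After replacing $B$ by its disjunction with another formula outside $\Delta$, we may assume that $\dia{\alpha}A\to[\alpha]B\in\Gamma'$.
Then $\Ax{5}$ gives $[\alpha]B\in\Gamma'$, whence $B\in\Delta$, which is impossible.
So the theory $[\alpha]\Gamma'$ extends to a prime theory $\Delta'$ disjoint from $I$.
Taking $A=\bot$ gives $\Delta'\subseteq\Delta$, and taking $B=\bot$ gives $\dia{\alpha}\Delta'\subseteq\Gamma'$.
Hence $\Gamma\subseteq\Gamma'\,R(\alpha)\,\Delta'\subseteq\Delta$.
\qed
\end{proof}
Propositions~\ref{p:standard} and~\ref{p:canonical} give $\LL(\IPL)=\Log(\CC(\IPL))$, as conjectured in~\cite{Balbiani}.

\paragraph{Finite subalgebras}
Suppose that $\J$ has finite depth.
In the Lindenbaum algebra of $\LD\oplus\J$ or of $\LL(\J)$, finitely many formulas generate a finite Heyting subalgebra $H$.
Its prime filters form a finite poset validating $\J$.
They are exactly the restrictions of the prime theories to $H$.

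\begin{proposition}\label{p:without}
If $\J$ has finite depth then every nontheorem of $\LD\oplus\J$ is refuted in a finite frame validating this logic.
If $\J$ is also finitely axiomatizable then $\LD\oplus\J$ is decidable.
\end{proposition}
\begin{proof}
Let $H$ be generated by the subformulas of a nontheorem.
Equip the poset of prime filters of $H$ with the images of the canonical relations and valuation under restriction.
By $\Ax{8}$--$\Ax{13}$, the canonical frame is reflexive, symmetric and prestandard.
So is the new frame, which therefore validates the logic.
By induction, a subformula is true at a filter exactly when it belongs to it.
In the modal cases, one direction holds because related filters are restrictions of related theories, and the other because canonical witnesses restrict to witnesses.
For finitely axiomatizable $\J$, we can now enumerate both proofs and finite countermodels.
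\qed
\end{proof}

\section{Results about linear bases}
The quotient just used need not be introspective.
Over a linear base, we can avoid this by first coarsening the relations, while leaving the order unchanged.\footnote{Refining a filtration by information about whole equivalence classes is familiar from products with $\mathbf{S5}$~\cite{GabbayShehtman}.
Here the information has to travel both up and down, and the point is that the refinement terminates.}

\begin{proposition}\label{p:coarsen}
Let $(W,\leq)$ be a poset in which the successors of every state form a chain with at most $n$ elements.
Let $R$ be an introspective equivalence with $R=Q\cap Q^{-1}$, and let $S\supseteq R$ be an equivalence with finitely many classes.
Then there is an introspective equivalence $R^*$ with finitely many classes such that $R\subseteq R^*\subseteq S$.
\end{proposition}
\begin{proof}
The preorder $Q$ induces a partial order $\preceq$ on the $R$-classes.
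Write $|s|$ for the class of $s$.
Define two kinds of arrows between classes:
\begin{itemize}
\item $C\nearrow E$ if $C\neq E$ and every state of $C$ has a successor in $E$,
\item $D\searrow E$ if $E\prec D$ and there is no $E'$ with $E\nearrow E'\preceq D$.
\end{itemize}
The relation $\nearrow$ is contained in $\prec$ and is transitive.
A sequence of $\nearrow$-arrows yields a strict chain in $W$, so it has fewer than $n$ arrows.
If $C\preceq D$, we can thus follow $\nearrow$-arrows from $C$ for as long as it is possible to stay below $D$.
We reach a class $E$ such that
\begin{equation}\label{e:factor}
(C=E\text{ or }C\nearrow E)\quad\text{and}\quad(D=E\text{ or }D\searrow E).
\end{equation}

\begin{claim}
If $D\searrow E$ then every state of $D$ has a predecessor in $E$.
\end{claim}
\begin{proofclaim}
Given $w\in D$, choose a minimal $v\leq w$ with $E\preceq|v|$.
For $x\in E$ we have $xQv$, so $x\leq uRv'\leq v$ for some $u,v'$.
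As $E\preceq|v'|$, minimality gives $v'=v$.
So every state of $E$ has a successor in $|v|$.
Since $|v|\preceq D$ and $D\searrow E$, we get $|v|=E$.
\end{proofclaim}

\begin{claim}
If $D\searrow E\nearrow E'$ then $D\nearrow E'$.
\end{claim}
\begin{proofclaim}
By definition, $E'\not\preceq D$.
A state $w\in D$ has a predecessor $v\in E$, which has a successor $u\in E'$.
Being successors of $v$, the states $w$ and $u$ are comparable.
As $E'\not\preceq D$, we must have $w<u$.
\end{proofclaim}

Consider a path made of both kinds of arrows.
By the first claim, it has fewer than $n$ consecutive $\searrow$-arrows.
By the second, a block of $\searrow$-arrows followed by a $\nearrow$-arrow can be replaced by a single $\nearrow$-arrow, so the path has fewer than $n$ $\nearrow$-arrows in total.
Thus every path has fewer than $n^2$ arrows.

We may therefore define recursively the {\em type}\/ of a class $C$ as the triple consisting of the $S$-class containing $C$, the set of types of the $E$ with $C\nearrow E$, and the set of types of the $E$ with $C\searrow E$.
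The recursion has bounded depth, so there are finitely many types.
Let $sR^*t$ mean that $|s|$ and $|t|$ have the same type.
Then $R\subseteq R^*\subseteq S$.

Suppose that $xR^*x'\leq w'R^*w$.
Take $E$ as in~(\ref{e:factor}) for $C=|x'|$ and $D=|w'|$.
Since $|x|$ has the type of $C$, there is a class $E_1$ of the type of $E$ with $|x|=E_1$ or $|x|\nearrow E_1$.
Likewise, there is a class $E_2$ of the type of $E$ with $|w|=E_2$ or $|w|\searrow E_2$.
So $x$ has a successor $u\in E_1$ and $w$ has a predecessor $v\in E_2$.
Then $x\leq uR^*v\leq w$.
\qed
\end{proof}

\begin{proposition}\label{p:linear}
For every $n\geq1$ and every finite set of agents, $\LL(\G_n)$ is the logic of the finite members of $\CC(\G_n)$, and it is decidable.
\end{proposition}
\begin{proof}
Let $A\notin\LL(\G_n)$ and let $\Sigma$ be the set of its subformulas.
We work in the canonical model.
By the axioms of $\G_n$, the successors of each state form a chain with at most $n$ elements.

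We define $R^*(\alpha)$ by induction on the size of $\alpha$.
Let $S(\alpha)$ relate two states if they agree on the members of $\Sigma$ of the forms $[\alpha]B$ and $\dia{\alpha}B$, and are $R^*(\beta)$-related for every group $\beta\subsetneq\alpha$.
This equivalence contains $R(\alpha)$ and has finitely many classes.
Propositions~\ref{p:canonical} and~\ref{p:coarsen} provide an introspective $R^*(\alpha)$ with finitely many classes between $R(\alpha)$ and $S(\alpha)$.

The {\em colour}\/ of a state consists of the members of $\Sigma$ that it satisfies and of its $R^*(\alpha)$-class for each $\alpha$.
Let $\kappa(s)$ list the colours of the successors of $s$ in increasing order, starting with $s$.
Let $W'$ be the finite set of these lists.
Put $\kappa(s)\leq'\kappa(t)$ if $\kappa(t)$ is a suffix of $\kappa(s)$, and put $\kappa(s)R'(\alpha)\kappa(t)$ if $sR^*(\alpha)t$.
The successors of $\kappa(s)$ are exactly the $\kappa(t)$ with $t\geq s$.
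Hence $(W',\leq')$ validates $\G_n$.
Moreover, every path in $R'(\alpha)\circ{\leq'}\circ R'(\alpha)$ is the image of a path in $R^*(\alpha)\circ{\leq}\circ R^*(\alpha)$, so the new frame is introspective.

Make an atom of $\Sigma$ true at $\kappa(s)$ when it is true at $s$.
We check by induction that the same then holds for all formulas of $\Sigma$.
The propositional cases follow from the description of successors.
For $[\alpha]B$ or $\dia{\alpha}B$ in $\Sigma$, let $X$ be the image under $\kappa$ of its truth set.
The set $X$ is closed under $\leq'$ and $R'(\alpha)$.
In the first case, $B$ holds throughout $X$, so $[\alpha]B$ does too.
In the second case, $X$ contains all states satisfying $B$, so it contains all states satisfying $\dia{\alpha}B$.
The converse inclusions hold because $\kappa$ maps $\leq$ into $\leq'$ and $R(\alpha)$ into $R'(\alpha)$.

So $A$ is refuted in the new frame and, by Proposition~\ref{p:standard}, in a finite member of $\CC(\G_n)$.
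Decidability follows by enumerating proofs and finite countermodels.
\qed
\end{proof}

\section{Results about branching bases}
In this section, $\Ag$ contains three distinct agents $1,2,3$.

\paragraph{Forks}
Let $h,k,l\geq1$.
A {\em fork of shape $(h,k,l)$}\/ in a preorder consists of a chain $s_1<\cdots<s_h$, its {\em stem,} and of two incomparable successors of $s_h$, of depths at least $k$ and at least $l$.
Its {\em size}\/ is $h+k+l$.
For $k\geq l$, let $Y(h,k,l)$ be the poset consisting of a chain $v_{h+k}<\cdots<v_1$ and one more point $v'$, with $v_i<v'$ exactly when $i>k$, and $v'<v_i$ exactly when $i<l$.

\begin{proposition}\label{p:fork}
Let $\J$ be a branching base of finite depth.
There are $h\geq1$ and $k\geq l\geq1$ such that $Y(h,k,l)$ validates $\J$, and no fork of size greater than $h+k+l$ occurs in a finite preorder validating $\J$ or in the canonical frame of $\LL(\J)$.
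\end{proposition}
\begin{proof}
Some finite poset validating $\J$ refutes $(p\to q)\vee(q\to p)$, and so contains a fork.
Since $\J$ has finite depth, we can choose among all finite posets validating $\J$ a fork of greatest size.
Let its shape be $(h,k,l)$ with $k\geq l$.
The bound passes to finite preorders by collapsing clusters.
Given a fork in the canonical frame, together with chains witnessing its depths, choose formulas witnessing all noninclusions between the theories involved.
Restricting to the finite subalgebra that they generate gives a fork of the same shape in a finite poset validating $\J$.
So the bound holds in the canonical frame too.

Let $s_1,\ldots,s_h,x,y$ be the chosen fork and let $F$ be the poset of successors of $s_1$.
By maximality, $x$ has depth exactly $k$ and $y$ has depth exactly $l$.

\begin{claim}
If $z\in F$ is not on the stem then $z\geq x$ or $z$ has depth at most $l$.
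\end{claim}
\begin{proofclaim}
Let $j$ be greatest with $s_j<z$.
Suppose that $j<h$.
We cannot have $z<s_{j+1}$, as this would lengthen the stem.
So $z$ is incomparable with $s_{j+1}$, whose depth is at least $h-j+k$.
Maximality, applied to the stem $s_1,\ldots,s_j$, bounds the depth of $z$ by $l$.
Suppose that $j=h$.
If $z$ is incomparable with $x$, maximality gives the same bound.
If $z<x$ then $z$ has depth greater than $k$, so it is comparable with $y$.
As $y\not\leq x$, we get $z<y$, which again lengthens the stem.
The only remaining case is $z\geq x$.
\end{proofclaim}

Thus the stem is both the set of points of depth greater than $k$ and the set of points strictly below $y$.
Send $y$ to $v'$ and every other point of depth $i$ to $v_i$.
This map is monotone.
A point off the stem has successors of all smaller depths, none of which is $y$.
A point on the stem has $y$ as a successor, and it has successors other than $y$ of all smaller depths, on a chain through $x$.
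So the map is a bounded morphism from $F$ onto $Y(h,k,l)$, which therefore validates $\J$.
\qed
\end{proof}

\paragraph{Tilings}
A {\em tile system}\/ $T$ is a finite nonempty set with two binary relations $\mathit{Hor}$ and $\mathit{Ver}$.
It {\em tiles the plane}\/ if there is $f:\Z^2\to T$ with $(f(i,j),f(i+1,j))\in\mathit{Hor}$ and $(f(i,j),f(i,j+1))\in\mathit{Ver}$ for all $i,j$.
By compactness, this holds exactly when $T$ tiles all finite squares.
It is undecidable whether $T$ tiles the plane~\cite{Berger}.

A row of tiles will be a path on which two groups alternate.
We use introspection to copy a row upwards, then to copy the copy downwards to a new row, and so on.
Each lower row is linked to the previous upper row by one branch of a fork and to the next upper row by the other branch.
The columns of the tiling are thus zigzags in $\leq$, which need no unbounded depth.

\paragraph{The formula $A_T$}
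Fix $h\geq1$ and $k\geq l\geq1$, and put $k_1=k$, $k_3=l$.
Write
$$\square=[\{1\}],\qquad\square_0=[\{1,2\}],\qquad\square_1=[\{1,3\}],\qquad\square_*=[\{1,2,3\}].$$
The corresponding relations are denoted by $R,R_0,R_1,R_*$ and $Q,Q_0,Q_1,Q_*$.
Throughout, $\pi,\pi',\varepsilon$ range over $\{0,1\}$, $c$ ranges over the {\em even phases}\/ $\{0,2\}$, and $d$ over the {\em odd phases}\/ $\{1,3\}$.
Phases are computed modulo $4$.
Note that ${\leq}\subseteq Q_*\subseteq Q_\pi\subseteq Q$.

Besides the $r_j$, we use atoms $e_1,\ldots,e_h$, $o$, $b^d_\varepsilon$, and $t^c_\pi$ for $t\in T$.
Put $e_0=\top$, $e=e_h$ and
$$P^c_\pi=\bigvee_{t\in T}t^c_\pi,\qquad P^c=P^c_0\vee P^c_1,\qquad P^d=b^d_0\vee b^d_1.$$
Informally, $t^c_\pi$ marks a tile $t$ in a lower row of phase $c$ and in a column of parity $\pi$.
The atom $e$ becomes true on the upper rows, and $o$ above them.
Let $\Phi$ be the conjunction of the following formulas, for all values of the indices:
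\begin{description}
\item[$\F{1}$] $e_j\to\square e_j$,
\item[$\F{2}$] $o\to\square_\pi o$,\quad $b^d_\varepsilon\to\square_\pi b^d_\varepsilon$,\quad $P^c\to\square_\pi(P^c\vee e)$,
\item[$\F{3}$] $e\leftrightarrow P^1\vee P^3$,\quad $o\to e$,\quad $P^1\wedge P^3\to o$,\quad $b^d_0\wedge b^d_1\to o$,
\item[$\F{4}$] $e_{h-1}\to P^0\vee P^2\vee\neg e$,
\item[$\F{5}$] $P^c\wedge(P^d\to o)\to e$,\quad $P^d\wedge\delta_{k_d-1}\to o$,
\item[$\F{6}$] $P^d\wedge\square_*(P^{d-1}\vee o)\to o$,\quad $P^c\wedge\square_*((b^{c-1}_\varepsilon\to o)\to e)\to e$,
\item[$\F{7}$] $P^0_\pi\wedge\square_\pi(P^0_{1-\pi}\to e)\to e$,
\item[$\F{8}$] $s^c_\pi\to\square_\pi(t^c_{1-\pi}\to o)$, for tiles $s,t$ with $(s,t)\notin\mathit{Hor}$,
\item[$\F{9}$] $s^{d-1}_\pi\wedge t^{d+1}_{\pi'}\wedge P^d\to o$, for tiles $s,t$, whenever $\pi\neq\pi'$ or $(s,t)\notin\mathit{Ver}$.
\end{description}
Finally, let
$$B_{h+1}=P^0_0\to e,\qquad B_j=(e_{j-1}\wedge\neg e_j)\to\square B_{j+1}\quad(1\leq j\leq h),$$
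and let $A_T$ be the box formula $\square\Phi\to B_1$.

\begin{proposition}\label{p:extract}
If $A_T$ is refuted in an introspective frame with no fork of size greater than $h+k+l$, then $T$ tiles the plane.
\end{proposition}
\begin{proof}
A refutation provides states $a_1Qa_2Q\cdots Qa_hQx_0$ such that $a_1\models\square\Phi$, $a_j\models e_{j-1}\wedge\neg e_j$, $x_0\models P^0_0$ and $x_0\not\models e$.
All states considered below are $Q$-successors of $a_1$, and so satisfy $\Phi$.
Let $Z$ be the set of $Q$-successors of $a_h$.
It is closed under $Q$ and, by $\F{1}$, its members satisfy $e_{h-1}$.

A {\em $c$-state}\/ is a member of $Z$ satisfying $P^c$ but not $e$.
A {\em $d$-state}\/ is a member of $Z$ satisfying $P^d$ but not $o$.
We call these {\em even}\/ and {\em odd}\/ states.
By $\F{3}$ and $\F{5}$, odd states satisfy $e$, every even state lies strictly below a $1$-state and a $3$-state, $1$-states are incomparable with $3$-states, and every $d$-state has depth at least $k_d$.

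\begin{claim}[Stems]
For every $x\in Z$, there are $s_1<\cdots<s_h\leq x$ with $s_h\in Z$ and $s_h\not\models e$.
If $x$ is odd then $s_h$ is even.
\end{claim}
\begin{proofclaim}
Put $s_{h+1}=x$.
Given $a_jQs_{j+1}$, choose $u,s_j$ with $a_j\leq uRs_j\leq s_{j+1}$.
Since $a_j\models\neg e_j$, we have $u\not\models e_j$.
By $\F{1}$, $s_j\not\models e_j$ and $s_j\models e_{j-1}$.
As $a_jQs_j$, we can continue with $a_{j-1}$ if $j>1$.
The atoms $e_j$ make the chain $s_1,\ldots,s_h$ strict.
If $x$ is odd then $s_h\not\models\neg e$, and $\F{4}$ applies.
\end{proofclaim}

\begin{claim}[Rigidity]
If $x\leq x^+$ are both $c$-states or both $d$-states, then $x^+\leq x$.
\end{claim}
\begin{proofclaim}
Suppose that $x<x^+$ and take $s_1<\cdots<s_h\leq x$ as above.
In the even case, $s_1,\ldots,s_h,x^+$ is the stem of a fork of shape $(h+1,k,l)$.
In the odd case, $x$ has depth at least $k_d+1$, and the even state $s_h$ has a $(d+2)$-state above it.
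Both cases give a fork of size $h+k+l+1$.
\end{proofclaim}

Call $w$ a {\em twin}\/ of $x$ if $xQ_*w$ and $wQ_*x$.

\begin{claim}[Twins]
Every $d$-state has a twin which is a $d$-state and does not satisfy $P^{d-1}$.
For each $\varepsilon$, every $c$-state has a twin satisfying $b^{c-1}_\varepsilon\to o$.
\end{claim}
\begin{proofclaim}
For a $d$-state $x$, $\F{6}$ gives $x\leq x^+R_*w$ with $w\not\models P^{d-1}\vee o$.
By $\F{2}$, $x^+$ and $w$ are $d$-states.
By Rigidity, $w$ is a twin of $x$.
For a $c$-state $x$, $\F{6}$ gives $x\leq x^+R_*w\leq w^+$ with $w^+\models b^{c-1}_\varepsilon\to o$ and $w^+\not\models e$.
By $\F{1}$ and $\F{2}$, all four are $c$-states.
By Rigidity, used twice, $w^+$ is a twin of $x$.
\end{proofclaim}

From now on, neither $\F{6}$ nor the bound on forks is used.

\begin{claim}[Up]
Let $x$ be a $c$-state and $y'$ a $(c+1)$-state with $xQ_\pi y'$.
Then there is a $(c+1)$-state $y\geq x$ with $yQ_\pi y'$.
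\end{claim}
\begin{proofclaim}
Take a twin $w$ of $y'$ with $w\not\models P^c$.
As $Q_\pi$ is transitive, there are $y,v$ with $x\leq yR_\pi v\leq w$, and $yQ_\pi y'$.
By $\F{2}$, $v\models P^c\vee e$.
Since $v\leq w$, we get $v\models e$, and then $y\models e$ by $\F{1}$.
The state $y'$ satisfies neither $o$ nor, by $\F{3}$, $P^{c+3}$.
By $\F{2}$, the same holds for $y$.
So $y\models P^{c+1}$ by $\F{3}$.
\end{proofclaim}

\begin{claim}[Down]
Let $z$ be a $(d+1)$-state and $y'$ a $d$-state with $zQ_\pi y'$.
Then there is a $(d+1)$-state $z'\leq y'$ with $zQ_\pi z'$.
\end{claim}
\begin{proofclaim}
Choose $\varepsilon$ with $y'\models b^d_\varepsilon$, and a twin $w$ of $z$ with $w\models b^d_\varepsilon\to o$.
As $wQ_\pi y'$, there are $u,z'$ with $w\leq uR_\pi z'\leq y'$.
By $\F{3}$, $y'$ satisfies none of $o$, $b^d_{1-\varepsilon}$ and $P^{d+2}$.
By $\F{2}$, neither does $u$.
Since $u\geq w$, we also have $u\not\models b^d_\varepsilon$.
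Hence $u\not\models e$ by $\F{3}$, and $z'\not\models e$ by $\F{1}$.
Finally, $zQ_\pi z'$, so $z'\models P^{d+1}$ by $\F{2}$.
\end{proofclaim}

Fix $n$ and write $\bar\imath$ for the parity of $i$.
A {\em row of phase $c$}\/ consists of $c$-states $x_0,\ldots,x_n$ and tiles $t_0,\ldots,t_n$ with $x_i\models(t_i)^c_{\bar\imath}$ and $x_iQ_{\bar\imath}\,x_{i+1}$.
Even states do not satisfy $o$, so $\F{8}$ gives $(t_i,t_{i+1})\in\mathit{Hor}$ in every row.
Starting from the state $x_0$ of the refutation, $\F{7}$ produces a row of phase $0$.

Let a row of phase $c$ be given.
Choose a $(c+1)$-state $y_n\geq x_n$.
Applying Up for $i=n-1,\ldots,0$, we obtain $(c+1)$-states $y_i\geq x_i$ with $y_iQ_{\bar\imath}\,y_{i+1}$.
By Twins, $y_0$ has an odd twin $w$ with $w\not\models P^c$.
By Stems, $w$ has an even predecessor $z$, which must be a $(c+2)$-state.
Since $zQ_0y_0$, Down gives a $(c+2)$-state $z_0\leq y_0$.
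Applying Down for $i=0,\ldots,n-1$, we obtain $(c+2)$-states $z_{i+1}\leq y_{i+1}$ with $z_iQ_{\bar\imath}\,z_{i+1}$.

Each $z_i$ satisfies some atom $(t'_i)^{c+2}_{\pi}$.
The state $y_i$ inherits it from $z_i$, and inherits $(t_i)^c_{\bar\imath}$ from $x_i$.
By $\F{9}$, $\pi=\bar\imath$ and $(t_i,t'_i)\in\mathit{Ver}$.
So the $z_i$ and the $t'_i$ form a row of phase $c+2$ that fits on top of the given one.
By iteration, $T$ tiles a square of side $n+1$.
\qed
\end{proof}

\begin{proposition}\label{p:model}
If $T$ tiles the plane and $Y(h,k,l)$ validates $\J$, then $A_T$ is refuted in a member of $\CC(\J)$.
\end{proposition}
\begin{proof}
Let $f$ be a tiling.
A {\em thread}\/ is a triple $\theta=(i,g,m)$, where $i\in\Z$ is its {\em column,} $g$ is a function from the odd integers to $\{0,1\}$, and $m$ is an odd integer.
The {\em main states}\/ are the pairs $(\theta,\tau)$ with $\tau\in\Z$ and $\tau\geq m$.
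We call $\tau$ the {\em time}\/ of the state.
The remaining states and the generating pairs of the order are as follows.
We also assign a {\em level}\/ to each state.
\begin{itemize}
\item For even $\tau$, the main state $(\theta,\tau)$ lies below $(\theta,\tau-1)$ and $(\theta,\tau+1)$.
Both exist because $m$ is odd.
Main states have level $h$ at even times and level $h+1$ at odd times.
\item Below each main state of even time lies its own chain of $h-1$ states, of levels $1,\ldots,h-1$.
\item There is one chain $U=\{u_{k-1}<\cdots<u_1\}$, empty if $k=1$, whose states have level $h+1$.
A main state of time $\tau\equiv d\pmod 4$ lies below $u_j$ when $j<k_d$.
\item For each $j=1,\ldots,h$, there is a separate chain of $j$ states, of levels $1,\ldots,j$.
Its top is called $a_j$.
\end{itemize}
The successors of any state form either a generated subposet of $Y(h,k,l)$ or a chain with at most $h$ elements.
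Such a chain is a bounded morphic image of $Y(h,k,l)$.
So the poset validates $\J$.

Let $R$ relate the states of equal level.
Let $R_\pi$ relate two main states $((i,g,m),\tau)$ and $((i',g',m'),\tau')$ when
\begin{itemize}
\item $\tau=\tau'$,
\item $g(\sigma)=g'(\sigma)$ for all odd $\sigma\geq\tau$, and
\item $i,i'\in\{j,j+1\}$ for some $j$ of parity $\pi$.
\end{itemize}
Every other state is alone in its $R_\pi$-class.
Give the relations $R,R_0,R_1$ to the agents $1,2,3$, the identity to any other agent, and intersections to groups.
Since $R_\pi\subseteq R$, this agrees with our notation, and $R_*=R_0\cap R_1$.

\begin{claim}
This standard frame is introspective.
\end{claim}
\begin{proofclaim}
Levels do not decrease along $\leq$, and every state has a predecessor at each level up to its own.
So $R$ is introspective.
Let $S$ be $R_0$, $R_1$ or $R_*$, and let $xSx'\leq w'Sw$.
There is nothing to prove if $x'=w'$, or if one of $x',w'$ is not a main state.
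Otherwise, $x'=(\theta,\tau)$ with $\tau$ even and $w'=(\theta,\tau\pm1)$.
Observe that two threads which are $S$-related at some time exist and are $S$-related at all later times.
If $w'=(\theta,\tau+1)$ and $x=(\theta',\tau)$, this gives $x\leq(\theta',\tau+1)\,S\,w$.
If $w'=(\theta,\tau-1)$ and $w=(\theta',\tau-1)$, it gives $x\,S\,(\theta',\tau)\leq w$.
\end{proofclaim}

Make $e_j$ true at the levels greater than $j$, $r_j$ at the depths at most $j$, and $o$ on $U$.
Make all the atoms $t^c_\pi$ and $b^d_\varepsilon$ true on $U$.
In addition, for each main state $x=((i,g,m),\tau)$:
\begin{itemize}
\item if $\tau\equiv c\pmod4$, make $f(i,\tau/2)^c_{\bar\imath}$ true at $x$ and at its successors,
\item if $\tau\equiv d\pmod4$, make $b^d_{g(\tau)}$ true at $x$.
\end{itemize}

\begin{claim}
$\Phi$ is true everywhere.
\end{claim}
\begin{proofclaim}
It suffices to check that every state satisfying the antecedent of one of the implications satisfies its consequent.
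Outside $U$, the $Q_\pi$-successors of a main state of odd time are the members of its $R_\pi$-class.
Those of a main state of even time $\tau$ are the members of its class and certain main states of times $\tau\pm1$ in the same two columns.
This gives $\F{2}$ and, by the horizontal condition on $f$, $\F{8}$.
The formulas $\F{1}$, $\F{3}$ and $\F{5}$ follow directly from the order and the valuation.
For $\F{4}$, every state of level at least $h$ is a successor of a main state of even time, except $a_h$, which satisfies $\neg e$.
For $\F{7}$, pass from column $i$ to column $i+1$.
The vertical condition on $f$ gives $\F{9}$.

For $\F{6}$, only main states $x=((i,g,m),\tau)$ need to be considered.
If $\tau\equiv d$, then $x$ is $R_*$-related to $((i,g,\tau),\tau)$.
The thread of this state does not exist at time $\tau-1$, so the state satisfies neither $P^{d-1}$ nor $o$.
If $\tau\equiv c$, then setting $g(\tau-1)$ to $1-\varepsilon$ gives a state $R_*$-related to $x$ that satisfies $b^{c-1}_\varepsilon\to o$ but not $e$.
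\end{proofclaim}

Finally, $a_j\models e_{j-1}\wedge\neg e_j$, and $a_1Q\cdots Qa_hQx_0$ for any main state $x_0$ of column $0$ and time $0$.
As $x_0\models P^0_0$ and $x_0\not\models e$, the state $a_1$ refutes $A_T$.
\qed
\end{proof}

\section{Decidability and undecidability}
Proposition~\ref{p:interval} covers the axiomatic logic, the logic of the frames, and everything between them.
It does not require them to coincide.

\begin{proposition}[Undecidability]\label{p:interval}
Suppose that there are at least three agents, and let $\J$ be a branching base of finite depth.
If $\LL(\J)\subseteq X\subseteq\Log(\CC(\J))$, then it is undecidable whether a box formula belongs to $X$.
\end{proposition}
\begin{proof}
Fix $h,k,l$ as in Proposition~\ref{p:fork}.
The formula $A_T$ is computable from $T$.
If $T$ tiles the plane then $A_T\notin X$, by Proposition~\ref{p:model}.
If $A_T\notin X$ then $A_T$ is refuted in the canonical model of $\LL(\J)$, so $T$ tiles the plane by Propositions~\ref{p:canonical}, \ref{p:fork} and~\ref{p:extract}.
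\qed
\end{proof}

We can now classify the bases of finite depth.

\begin{proposition}[Dichotomy]\label{p:main}
Suppose that there are at least three agents, and let $\J$ be a base of finite depth.
The following are equivalent:
\begin{enumerate}
\item $\J=\G_n$ for some $n\geq1$,
\item $\LL(\J)$ is decidable,
\item the set of box formulas in $\LL(\J)$ is decidable,
\item $\LL(\J)$ is the logic of the finite members of $\CC(\J)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition~\ref{p:linear}, (1) implies (2), (3) and (4).
If (1) fails then $\J$ is branching, and (2) and (3) fail by Proposition~\ref{p:interval}.
Suppose that (4) held nevertheless.
By Propositions~\ref{p:fork}, \ref{p:extract} and~\ref{p:model}, $T$ would tile the plane exactly when $A_T$ is refuted in a finite introspective frame with no fork of size greater than $h+k+l$.
The systems that tile the plane would then be recursively enumerable.
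So are those that do not, since they fail on a finite square.
This contradicts Berger's theorem.
\qed
\end{proof}

For example, let $\J$ be the logic of $Y(1,1,1)$, a root below two incomparable points.
It is the logic of a five-element Heyting algebra and, like every tabular intermediate logic, it is finitely axiomatizable~\cite[Chapter~12]{CZ}.
By Proposition~\ref{p:without}, $\LD\oplus\J$ is decidable.
With three agents, adding the introspection axioms makes it undecidable.

\medskip
Finite depth was needed only to obtain twins.
Wijesekera's diamond provides them directly.
Under his truth condition, $\dia{\alpha}A$ holds at $s$ when every successor of $s$ is $R(\alpha)$-related to a state satisfying $A$.
As observed in~\cite{Balbiani}, this condition makes sense on all frames.

\begin{proposition}\label{p:wijesekera}
Suppose that there are at least three agents.
If diamonds are given Wijesekera's truth condition, then validity on $\CC(\IPL)$ is undecidable.
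\end{proposition}
\begin{proof}
Take $h=k=l=1$ and write $\lozenge_*$ for $\dia{\{1,2,3\}}$.
Let $A'_T$ result from $A_T$ by replacing $\F{6}$ with
$$P^d\to\lozenge_*(P^{d-1}\to o),\qquad P^c\to\lozenge_*(e\vee(b^{c-1}_\varepsilon\to o)).$$
In the model of Proposition~\ref{p:model}, every state satisfying one of these antecedents is $R_*$-related to a state satisfying the formula under the diamond.
For the second formula at a state satisfying $e$, take the state itself.
In the other cases, take the witnesses used for $\F{6}$, noting that the states of odd time are now maximal.
The antecedents are inherited by successors, so both formulas are true everywhere.
Thus $A'_T$ is refutable if $T$ tiles the plane.

Conversely, let $A'_T$ be refuted in an introspective frame, and follow the proof of Proposition~\ref{p:extract}.
A $d$-state is $R_*$-related to some $w\models P^{d-1}\to o$.
By $\F{2}$, $w$ is a $d$-state, so $w\not\models P^{d-1}$.
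A $c$-state is $R_*$-related to some $w\models e\vee(b^{c-1}_\varepsilon\to o)$, and $w\not\models e$ by $\F{1}$.
This proves Twins without Rigidity.
The rest of the proof is unchanged, so $T$ tiles the plane.
\qed
\end{proof}

\section{Conclusion}
Over a base of finite depth and with at least three agents, introspective distributed knowledge is decidable exactly when the future of every state is linear.
Both halves of the proof concern the same alternation between moving up and moving down.
Linear futures make it terminate, whereas a single fork lets it run forever.
Several questions are left untouched.

\medskip\noindent
Firstly, with P\v{r}enosil's diamond, we have proved nothing about decidability over bases of infinite depth, such as $\IPL$ itself or the infinite-valued G\"odel--Dummett logic.
The Rigidity claim and Proposition~\ref{p:coarsen} both depend on a bound on chains.

\medskip\noindent
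Secondly, the reduction uses one agent to impose $\Phi$ and two larger groups to form the rows.
It does not settle the case of one or two agents over a branching base.

\medskip\noindent
Thirdly, the models of Proposition~\ref{p:linear} are obtained by repeated powerset constructions.
The exact complexity of $\LL(\G_n)$ for $n\geq2$ remains to be determined.

\begin{thebibliography}{15}
\bibitem{Balbiani}
Balbiani, P.: {\em Intuitionistic modal logics: epistemic reasoning with distributed knowledge.} arXiv:2509.13038 (2025).
\bibitem{BalbianiGencer}
Balbiani, P., Gencer, \c{C}.: {\em Intuitionistic modal logics: a minimal setting.} arXiv:2502.19060 (2025).
\bibitem{BaltagSmets}
Baltag, A., Smets, S.: {\em Learning what others know.} arXiv:2109.07255 (2021).
\bibitem{Berger}
Berger, R.: {\em The undecidability of the domino problem.} Memoirs of the American Mathematical Society {\bf 66} (1966).
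\bibitem{CZ}
Chagrov, A., Zakharyaschev, M.: {\em Modal Logic.} Oxford University Press (1997).
\bibitem{DunnMeyer}
Dunn, J., Meyer, R.: {\em Algebraic completeness results for Dummett's LC and its extensions.} Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik {\bf 17} (1971) 225--230.
\bibitem{FHMV}
Fagin, R., Halpern, J., Moses, Y., Vardi, M.: {\em Reasoning about Knowledge.} MIT Press (1995).
\bibitem{FischerServi}
Fischer Servi, G.: {\em Axiomatizations for some intuitionistic modal logics.} Rendiconti del Seminario Matematico, Universit\`a e Politecnico di Torino {\bf 42} (1984) 179--194.
\bibitem{GabbayShehtman}
Gabbay, D., Shehtman, V.: {\em Products of modal logics, part 1.} Logic Journal of the IGPL {\bf 6} (1998) 73--146.
\bibitem{KKZ}
Kontchakov, R., Kurucz, A., Zakharyaschev, M.: {\em Undecidability of first-order intuitionistic and modal logics with two variables.} Bulletin of Symbolic Logic {\bf 11} (2005) 428--438.
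\bibitem{MuraiSano}
Murai, R., Sano, K.: {\em Intuitionistic epistemic logic with distributed knowledge.} Computaci\'on y Sistemas {\bf 26} (2022).
\bibitem{Prenosil}
P\v{r}enosil, A.: {\em A duality for distributive unimodal logic.} In: Advances in Modal Logic, Volume~10. College Publications (2014) 423--438.
\bibitem{Wijesekera}
Wijesekera, D.: {\em Constructive modal logics I.} Annals of Pure and Applied Logic {\bf 50} (1990) 271--301.
\bibitem{Zenger}
Zenger, L.: {\em Intuitionistic common knowledge.} arXiv:2605.00523 (2026).
\end{thebibliography}
\end{document}
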